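# Online Learning with Tolerant Set-valued Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ online tasks with set-valued feedback that are played together, under a loss that forgives up to $q$ wrong coordinates per round. When each task has a single correct label, the feedback sets are Hamming balls, whose Helly number is known to be $2^{q+1}$ for every $K$. We show that this is essentially the only case in which the Helly number does not grow with $K$. For every $q\ge2$, a chain condition on the feedback of one task determines whether the Helly number is constant, $\Theta(K^{q+1})$, or superpolynomial. For tasks of Set Littlestone dimension $d$, the worst-case deterministic mistake bound is accordingly $\Theta(Kd)$, $\tilde\Theta(K^{q+2}d)$, or superpolynomial. In addition, we show that tolerance always preserves deterministic learnability, at a cost that can be exponential, and we find the exact worst case when one correct coordinate suffices. For randomized learners, the worst case is only $\Theta(Kd\log(q+1))$. Finally, we apply our results to missing labels, rankings, and interval-valued responses.

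## 1 Introduction

In online learning with set-valued feedback, a learner sees an instance, predicts one label, and is then shown a set of acceptable labels. It makes a mistake when its label lies outside the set. Raman, Subedi, and Tewari (2024) introduced this model and showed that the Set Littlestone dimension is the optimal deterministic mistake bound. They also showed that randomization can save at most a factor equal to the Helly number of the feedback sets.

One of their applications is multilabel classification with *tolerance*: the learner predicts $K$ bits and is penalized only if more than $q$ are wrong. The feedback sets are then Hamming balls. They conjectured that the Helly number is $2^{q+1}$, independently of $K$, and Alon, Jin, and Sudakov (2024) proved this over every alphabet. For fixed $q$, deterministic learners are therefore within a constant factor of randomized ones.

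In that application, the set-valued feedback comes entirely from the tolerance, since each coordinate has one correct label. However, the coordinates may be set-valued themselves. An annotator may skip some labels, report an interval, or accept several rankings. What does tolerance cost when the individual tasks have set-valued feedback, and for which tasks does the Helly number remain free of $K$? We answer these questions with the following contributions.

1. We prove a trichotomy for all feedback systems with finite Helly number and no universally correct label. It is governed by a chain parameter of one task, which we call its *height*. For fixed $q\ge3$ and tasks of Set Littlestone dimension at most $d$, the worst-case bounds are as follows. For $q=2$, the table holds with $\sqrt K$ in place of $K$ in the two exponents of the last row.

   | Height | Helly number | Deterministic mistakes | Randomized mistakes |
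   |---|---|---|---|
   | $1$ | $2^{q+1}$ | $\Theta(Kd)$ | $\Theta(Kd)$ |
   | finite, at least $2$ | $\Theta(K^{q+1})$ | $\tilde\Theta(K^{q+2}d)$ | $\Theta(Kd)$ |
   | infinite | at least $2^{\Omega(K)}$ | at least $2^{\Omega(\min\{K,d\})}$ | $\Theta(Kd)$ |

   Height $1$ is exactly the case of Hamming balls. We thus obtain a converse to the theorem of Alon, Jin, and Sudakov, and this converse holds for every $q\ge1$.

2. For arbitrary tasks, we show that tolerance preserves deterministic learnability. The worst-case mistake bound lies between $(q(q+1)^{d-1})^{K-q}$ and $2(q+1)^{Kd}$. For $q=K-1$ we determine it exactly. For example, for two tasks of dimensions $d_1$ and $d_2$ it is $\binom{d_1+d_2+2}{d_1+1}-2$.

3. We show that the worst-case randomized mistake bound is $\Theta(Kd\log(q+1))$, with universal constants. Tolerance can therefore create an exponential gap between deterministic and randomized learners out of tasks with Helly number $2$.

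4. As an application, we show that allowing missing labels in multilabel classification raises the deterministic mistake bound from $\Theta(Kd)$ to $\tilde\Theta(K^{q+2}d)$ for each $q\ge2$.

The upper bounds in (2) and (3) come from one branching algorithm. For the lower bound in (2), we turn the search tree of that algorithm into the label spaces of the tasks. For (1), we show that tolerant feedback can express logical clauses about the coordinates. When the height is infinite, a pair of coordinates can store an arbitrarily large integer, and clauses can append a bit to it.

### 1.1 Related Works

The closest works are Raman, Subedi, and Tewari (2024) and Alon, Jin, and Sudakov (2024). Pohoata, Yang, and Zhang (2025) extend the latter to a colorful Helly theorem. All three treat tolerance only for single-label coordinates. Shao et al. (2026) and Pour, Mansouri, and Ben-David (2026) study other feedback models with several correct answers. Hanneke, Livni, and Moran (2021) relate a Helly-type number to proper online learning.

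For binary classes, Alon et al. (2020) and Ghazi et al. (2021) study closure properties. In particular, a Boolean combination of $K$ classes of Littlestone dimension $d$ has Littlestone dimension $\tilde O(Kd)$. Raman, Subedi, and Tewari (2023) reduce multioutput learnability to learnability of the coordinates. Our results show that the Set Littlestone dimension has no polynomial closure bound.

Several of our techniques have earlier sources. Splitting copies of a learner and reweighting them goes back to Auer and Long (1999), building on Littlestone and Warmuth (1994). Branching on $q+1$ mismatched coordinates is the search rule of Gramm, Niedermeier, and Rossmanith (2003) for the closest string problem. Our Ramsey argument follows Wright's (1989) argument for unions of languages. Adversaries that eliminate few hypotheses per mistake are standard in query learning (Angluin, 1990).

### 1.2 Relation to Minimal Unsatisfiable Formulas

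Suppose that the coordinates are bits and only $q+1$ of them are annotated. The feedback set is then a clause with $q+1$ literals, and a minimal family with empty intersection is a minimal unsatisfiable formula. Lee (2009) showed that such formulas can have $\Omega(K^{q+1})$ clauses when $q\ge2$. For bits with missing labels, our lower bound on the Helly number is thus a form of Lee's result.

We need three further steps. First, we show that every feedback system of height at least $2$ can express such clauses. Second, we use formulas whose near-solutions are sparse, which gains another factor of nearly $K$ in the mistake bound. Third, we identify exactly when polynomial growth fails, which cannot happen over a finite alphabet.

## 2 Preliminaries

### 2.1 Notation

A *task* is a tuple $(\mathcal X,\mathcal Y,\mathcal S,\mathcal H)$. Here $\mathcal X$ is an instance space, $\mathcal Y$ is a measurable label space, $\mathcal S$ is a nonempty family of nonempty measurable subsets of $\mathcal Y$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is a nonempty hypothesis class. We write $[n]=\{1,\dots,n\}$.

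The *Helly number* $\mathtt H(\mathcal S)$ is the least $p$ such that every subfamily with empty intersection contains at most $p$ sets with empty intersection. If it is finite, $\mathcal S$ is a *Helly space*. We call $\mathcal S$ *nontrivial* if no label lies in all of its sets.

### 2.2 Online Learning

In round $t$, the learner sees $x_t$, predicts $\hat y_t$, and then sees $S_t\in\mathcal S$. It errs if $\hat y_t\notin S_t$. A randomized learner draws $\hat y_t$ from a distribution $\mu_t$ determined by $x_t$ and the earlier examples. A stream is *realizable* if some $h\in\mathcal H$ satisfies $h(x_t)\in S_t$ for all $t$.

We write $\mathtt M(\mathcal H)$ for the supremum, over all horizons, of the minimax expected number of mistakes on realizable streams. On an arbitrary stream, the *regret* is the expected number of mistakes minus that of the best hypothesis.

**Definition 1 (Dimensions; Raman, Subedi, and Tewari, 2024).** Consider complete trees whose internal nodes carry instances and whose edges carry sets from $\mathcal S$, such that every root-to-leaf path is a realizable stream. Each dimension below is the supremum of the depths of such trees under a condition at every internal node.

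- The Set Littlestone dimension $\mathtt{SL}(\mathcal H)$ requires, for every label $y$, an outgoing edge whose set misses $y$.
- The $p$-Set Littlestone dimension $\mathtt{SL}_p(\mathcal H)$ requires $p$ outgoing edges whose sets have empty intersection.
- The Measure Shattering dimension $\mathtt{MS}_\gamma(\mathcal H)$ requires, for every distribution $\mu$, an outgoing edge whose set has $\mu$-measure at most $1-\gamma$.

We use the following two known results.

**Theorem 1 (Raman, Subedi, and Tewari, 2024).** *For every task:*

*(a) $\mathtt{SL}(\mathcal H)$ is the optimal worst-case number of mistakes of a deterministic learner on realizable streams. One learner attains it for all horizons.*

*(b) For $p\ge2$ we have $\mathtt{SL}_p(\mathcal H)\le p\,\mathtt M(\mathcal H)$. If also $p\ge\mathtt H(\mathcal S)$, then $\mathtt{SL}_p(\mathcal H)=\mathtt{SL}(\mathcal H)$.*

*(c) For $\gamma\in(0,1]$, some randomized learner has $\mu_t(S_t)\le1-\gamma$ in at most $\mathtt{MS}_\gamma(\mathcal H)$ rounds of any realizable stream. Sublinear regret is achievable if and only if $\mathtt{MS}_\gamma(\mathcal H)<\infty$ for all $\gamma>0$.*

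**Theorem 2 (Alon, Jin, and Sudakov, 2024).** *Let $K>q\ge0$ and $|A|\ge2$. Every finite family of Hamming balls of radius $q$ in $A^K$ with empty intersection contains at most $2^{q+1}$ balls with empty intersection, and $2^{q+1}$ is optimal.*

### 2.3 Tolerant Products

**Definition 2 (Tolerant Product).** Let $(\mathcal X_i,\mathcal Y_i,\mathcal S_i,\mathcal H_i)$, $i\in[K]$, be tasks, and let $0\le q<K$. Their *$q$-tolerant product* has instance space $\prod_i\mathcal X_i$ and label space $\prod_i\mathcal Y_i$. Its class $\mathbf H$ consists of the maps $x\mapsto(h_1(x_1),\dots,h_K(x_K))$ with $h_i\in\mathcal H_i$. Its feedback sets are
$$B_q(S_1,\dots,S_K)=\big\{y:\ y_i\notin S_i\text{ for at most }q\text{ indices }i\big\},\qquad S_i\in\mathcal S_i.$$
We write $\mathtt{SL}(\mathbf H;q)$ and $\mathtt M(\mathbf H;q)$ for its two mistake bounds. If every $\mathcal S_i$ equals $\mathcal S$, we denote its feedback system by $\mathcal S^{K,q}$.

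If a feedback set has several representations, any one may be used. Tolerance applies to the hypotheses as well as to the learner. On a realizable stream, the target may be wrong on a different set of $q$ coordinates in every round.

For $q=0$, running the learners side by side gives $\mathtt{SL}(\mathbf H;0)\le\sum_i\mathtt{SL}(\mathcal H_i)$. From now on, $1\le q<K$.

## 3 Combinatorial Parameters

Say that $y'$ *dominates* $y$ if every set in $\mathcal S$ that contains $y$ also contains $y'$. A label is *maximal* if it dominates every label that dominates it. Let $\mathcal Y^\star$ contain one representative from each class of mutually dominating maximal labels.

**Definition 3 (Height).** The *height* $\mathtt{ht}(\mathcal S)$ of a Helly space is the supremum of the $m$ for which there are $S_1,\dots,S_m\in\mathcal S$ with
$$\mathcal Y^\star\cap S_1\ \supsetneq\ \mathcal Y^\star\cap S_1\cap S_2\ \supsetneq\ \cdots\ \supsetneq\ \mathcal Y^\star\cap S_1\cap\dots\cap S_m\ \neq\ \emptyset.$$

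For example, the singletons of an alphabet with at least two letters have height $1$. Adding the whole alphabet as a feedback set raises the height to $2$. Real intervals have infinite height. All three systems have Helly number $2$.

Our deterministic lower bounds use the following structure.

**Definition 4 (Obstruction).** An *obstruction of size $N\ge2$* is a family of feedback sets with empty intersection, together with $N$ distinct labels, called *witnesses*, such that each set in the family misses at most one witness.

### 3.1 Relations Between the Parameters

**Lemma 3 (Structural Properties).** *Let $\mathcal S$ be a feedback system, and let $\rho(\mathcal S)$ be the supremum of $\mathtt{SL}(\mathcal H)/\mathtt M(\mathcal H)$ over all instance spaces and classes with $0<\mathtt M(\mathcal H)<\infty$.*

*(i) In a Helly space, every label is dominated by a maximal label. The height is $1$ if and only if every set contains exactly one member of $\mathcal Y^\star$.*

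*(ii) Every finite class satisfies $\mathtt M(\mathcal H)\le\ln|\mathcal H|$.*

*(iii) If $\mathcal S$ has an obstruction of size $N$, then $\mathtt H(\mathcal S)\ge N$ and $\rho(\mathcal S)\ge N-1$. Moreover, the constant functions at the witnesses have Set Littlestone dimension at least $N-1$.*

*(iv) For a nontrivial Helly space, $\mathtt H(\mathcal S)-1\le\rho(\mathcal S)\le\mathtt H(\mathcal S)$.*

The proof uses standard arguments and is in Appendix A. By (iv), the Helly numbers computed below also give the largest factor that randomization can save. This is over all classes, including those that are not products.

## 4 Arbitrary Tasks

### 4.1 Deterministic Learnability

We first describe the tasks that turn out to be extremal.

**Example 4 (Tree Tasks).** For $d\ge1$, the labels of the task $\mathcal T_d$ are the nodes of the rooted tree of depth $d$ in which every internal node has countably infinitely many children. Its feedback sets are the nonempty sets closed under lowest common ancestors. Its hypotheses are the constant functions.

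The intersection of the sets seen so far is closed under lowest common ancestors, so one of its nodes is an ancestor of all the others. A learner that predicts this node moves strictly deeper after every mistake. Hence $\mathcal T_d$ has Set Littlestone dimension at most $d$.

**Theorem 5 (Deterministic Learnability).** *Suppose that $\mathtt{SL}(\mathcal H_i)\le d_i$ for positive integers $d_i$, and let $D=\sum_i d_i$.*

*(i) We have $\mathtt{SL}(\mathbf H;q)<2(q+1)^D$.*

*(ii) For $K$ copies of $\mathcal T_d$, we have $\mathtt{SL}(\mathbf H;q)\ge\big(q(q+1)^{d-1}\big)^{K-q}$.*

*(iii) For $q=K-1$,*
$$\mathtt{SL}(\mathbf H;K-1)\ \le\ \sum_{n_1=0}^{d_1}\cdots\sum_{n_K=0}^{d_K}\frac{(n_1+\dots+n_K)!}{n_1!\cdots n_K!}\ -\ 1,$$
*with equality for $\mathcal T_{d_1},\dots,\mathcal T_{d_K}$. For $K=2$, the right side equals $\binom{d_1+d_2+2}{d_1+1}-2$.*

The upper bounds are attained by Algorithm 1. Whenever a prediction is wrong on $q+1$ coordinates, the target is right on at least one of them, and the algorithm tries each possibility. The lower bounds show that this search is essentially unavoidable. Both proofs are in Appendix B.

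> **Algorithm 1: Branching Learner**
>
> **Input:** deterministic learners $\mathcal A_i$ with mistake bounds $d_i$.
>
> A *state* consists of a word $w$ over $[K]$ and lists of examples $\sigma_1,\dots,\sigma_K$. Start with a pool of one state, whose word and lists are empty. In each round:
>
> 1. Receive $x$. Each state proposes the vector $(\mathcal A_i(\sigma_i,x_i))_{i\in[K]}$.
> 2. *Deterministic version:* follow the state with the lexicographically first word. *Randomized version:* follow a state drawn with probability proportional to $(2q+2)^{-|w|}$.
> 3. Receive $B_q(S_1,\dots,S_K)$ and remove every state whose proposal lies outside it.
> 4. For each removed state, choose $q+1$ coordinates on which its proposal is wrong. For each chosen $i$ with $|\sigma_i|<d_i$, add a copy of the state with $i$ appended to $w$ and $(x_i,S_i)$ appended to $\sigma_i$.

### 4.2 Randomized Learnability

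A randomized learner can follow all branches at once.

**Theorem 6 (Randomized Learnability).**

*(i) Under the assumptions of Theorem 5, $\mathtt M(\mathbf H;q)\le2D\ln(2q+2)$.*

*(ii) For all $1\le q<K$ and $d\ge1$, there is a task of Set Littlestone dimension at most $d$ whose $K$ copies satisfy $\mathtt M(\mathbf H;q)\ge cKd\ln(2q+2)$. Here $c>0$ is a universal constant.*

*(iii) For arbitrary tasks, let $D_\gamma=\sum_i\mathtt{MS}_\gamma(\mathcal H_i)$. The minimax regret of the product over $T$ rounds is at most*
$$\inf_{\gamma\in(0,1]}\Big\{D_\gamma+K\gamma T+\sqrt{2D_\gamma T\ln(T+1)}\Big\}.$$
*In particular, a tolerant product of learnable tasks is learnable.*

The proof is in Appendix C.

## 5 A Trichotomy for Helly Spaces

We now fix a feedback system $\mathcal S$ for the individual tasks. Let $\mathtt W_{\rm det}(K,d)$ and $\mathtt W_{\rm rand}(K,d)$ be the suprema of $\mathtt{SL}(\mathbf H;q)$ and $\mathtt M(\mathbf H;q)$ over all choices of $K$ tasks with feedback system $\mathcal S$ and Set Littlestone dimension at most $d$.

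**Theorem 7 (Trichotomy).** *Let $\mathcal S$ be a nontrivial Helly space, and fix $q\ge2$. The following bounds hold for all sufficiently large $K$ and all $d\ge1$, with constants depending only on $\mathcal S$ and $q$. In every case, $\mathtt W_{\rm rand}(K,d)=\Theta(Kd)$.*

*(i) If $\mathtt{ht}(\mathcal S)=1$, then $\mathtt H(\mathcal S^{K,q})=2^{q+1}$ and $\mathtt W_{\rm det}(K,d)=\Theta(Kd)$.*

*(ii) If $2\le\mathtt{ht}(\mathcal S)<\infty$, then $\mathtt H(\mathcal S^{K,q})=\Theta(K^{q+1})$ and*
$$\Omega\big(K^{q+2}d/\log K\big)\ \le\ \mathtt W_{\rm det}(K,d)\ \le\ O\big(K^{q+2}d\big).$$

*(iii) If $\mathtt{ht}(\mathcal S)=\infty$ and $q\ge3$, then $\mathtt H(\mathcal S^{K,q})\ge2^{\Omega(K)}$. For sufficiently large $d$, also $\mathtt W_{\rm det}(K,d)\ge2^{\Omega(\min\{K,d\})}$. If $q=2$, both bounds hold with $\sqrt K$ in place of $K$ in the exponents.*

Thus the Helly number can have only one nonconstant polynomial growth rate, and the deterministic mistake bound is polynomial in $K$ and $d$ exactly when the height is finite.

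Raman, Subedi, and Tewari (2024) wanted a $K$-free Helly number in order to characterize mistake bounds by trees of $K$-free width. The next corollary says when such a characterization exists.

**Corollary 8 ($K$-free Characterizations).** *Let $\mathcal S$ be a nontrivial Helly space, and fix $q\ge1$. The following are equivalent.*

*(a) $\mathtt{ht}(\mathcal S)=1$.*

*(b) $\mathtt H(\mathcal S^{K,q})$ is bounded in $K$.*

*(c) There are $p$ and $C$ such that, for every $K>q$, every class with feedback system $\mathcal S^{K,q}$ satisfies $\mathtt{SL}\le C\cdot\mathtt{SL}_p$.*

Both results are proved in Appendix D.

**Remark.** We leave open the factor $\log K$ in (ii), whether $\sqrt K$ can be improved when $q=2$, and the possible unbounded growth rates when $q=1$.

## 6 Applications

### 6.1 Multilabel Classification with Missing Labels

Let $|\mathcal Y|\ge2$, and let $\mathcal S$ consist of the singletons together with $\mathcal Y$, which represents a missing annotation. This system has Helly number $2$ and height $2$. The set $\mathcal Y$ never causes a mistake, so the Set Littlestone dimension of one task is its ordinary Littlestone dimension. Theorem 7 gives the following.

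**Corollary 9 (Missing Labels).** *Fix $q\ge2$, and consider $K$ classes of Littlestone dimension at most $d$. The worst-case deterministic mistake bound is $\Theta(Kd)$ with complete annotations and $\tilde\Theta(K^{q+2}d)$ with missing annotations. The worst-case randomized mistake bound is $\Theta(Kd)$ in both cases.*

### 6.2 Classification with Excluded Categories

The labels of $\mathcal T_1$ are a default label (the root) and infinitely many categories (the leaves). Its feedback either names one category or rules out some set of categories.

A family of these sets that names no category has the root in common. A family that contains $\{j\}$ and has empty intersection also contains a set missing $j$. The Helly number is therefore $2$, and one task is learnable with a single mistake.

**Corollary 10 (Exponential Separation).** *For $K$ copies of $\mathcal T_1$ and $2\le q<K$,*
$$\mathtt{SL}(\mathbf H;0)\le K,\qquad q^{K-q}\le\mathtt{SL}(\mathbf H;q)<2(q+1)^K,\qquad \mathtt M(\mathbf H;q)\le2K\ln(2q+2).$$

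This follows from Theorems 5 and 6. Here $\mathbf H$ contains every constant. If a family has empty intersection but any $N$ of its sets meet, an adversary can use it to force $N$ mistakes. The Helly number of the product is thus at most $2(q+1)^K$, so the bound $2^{\Omega(K)}$ in Theorem 7(iii) cannot be improved in general.

### 6.3 Rankings and Intervals

Raman, Subedi, and Tewari (2024) show that both ranking with binary relevance feedback and prediction with interval feedback have Helly number $2$. Tolerance separates the two.

For rankings of a fixed number $r\ge2$ of items, the label space is finite and the all-zero relevance vector accepts every ranking. The height is therefore finite and at least $2$, so Theorem 7(ii) applies. For intervals, every point is maximal and nested intervals give infinite height, so Theorem 7(iii) applies.

## A Relations Between the Parameters

### A.1 Proof of (i) and (ii) in Lemma 3

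Fix a label $y$. By Zorn's lemma, the family of sets containing $y$ extends to a maximal subfamily of $\mathcal S$ with the finite intersection property. Since the Helly number is finite, this subfamily has a common label $y'$. By maximality, it is exactly the family of sets containing $y'$. Thus $y'$ is maximal and dominates $y$.

In particular, every set meets $\mathcal Y^\star$. If each set meets it exactly once, the height is $1$. Otherwise, some $S_1$ contains distinct $a,b\in\mathcal Y^\star$. Some $S_2$ contains $a$ but not $b$, so the height is at least $2$.

For (ii), follow a uniformly random hypothesis among those consistent with the past. If the mistake probability in round $t$ is $\ell_t$, the number of consistent hypotheses is multiplied by $1-\ell_t\le e^{-\ell_t}$. At least one hypothesis survives, so $\sum_t\ell_t\le\ln|\mathcal H|$. ∎

### A.2 Proof of (iii) and (iv) in Lemma 3

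Any $N-1$ sets of an obstruction share a witness, so $\mathtt H(\mathcal S)\ge N$. The adversary can answer every prediction with a set of the obstruction that misses it, and some witness survives $N-1$ such rounds. This proves the claim about constant functions.

To bound $\rho$, let the instances be all maps $x$ from $[n]$ to the witnesses, and let $h_j(x)=x(j)$ for $j\in[n]$. When $m$ hypotheses remain, the adversary picks an instance that spreads them as evenly as possible over the witnesses. It then forces a mistake with a set of the obstruction. The number $m'$ of survivors is at least $m-\lceil m/N\rceil$, so
$$m'+N\ \ge\ (1-1/N)(m+N)\ \ge\ e^{-1/(N-1)}(m+N).$$
Hence $\mathtt{SL}\ge\lfloor(N-1)\ln(n/N)\rfloor$, whereas $\mathtt M\le\ln n$ by (ii). Letting $n\to\infty$ gives $\rho(\mathcal S)\ge N-1$. If $\mathtt M=0$ for these classes, which requires an infinite Helly number by Theorem 1(b), we read the ratio as infinite.

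For (iv), let $p=\mathtt H(\mathcal S)\ge2$. There are $p$ sets with empty intersection, any $p-1$ of which meet. Choosing a label in each of these $p$ intersections gives an obstruction of size $p$. The upper bound is Theorem 1(b). ∎

## B Deterministic Learnability

### B.1 Upper Bounds

Fix a stream realized by $h=(h_1,\dots,h_K)$. In every state of Algorithm 1, the learner $\mathcal A_i$ errs on each example of $\sigma_i$ when run on $\sigma_i$. Call a state *faithful* if, for every $i$, the hypothesis $h_i$ is correct on all of $\sigma_i$.

**The pool always contains a faithful state.** The initial state is faithful. Suppose that a faithful state is removed. Since $h$ is wrong on at most $q$ coordinates, one of the $q+1$ chosen coordinates satisfies $h_i(x_i)\in S_i$. Appending $(x_i,S_i)$ to $\sigma_i$ gives a realizable stream on which $\mathcal A_i$ always errs. Thus $|\sigma_i|+1\le d_i$, and the corresponding faithful child is added.

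Each mistake of the deterministic version removes a state, and the pool never becomes empty. The number of mistakes is therefore at most the number of states ever created, minus one. These states form a tree of depth at most $D$ with at most $q+1$ children per node. This gives
$$\mathtt{SL}(\mathbf H;q)\le\sum_{j=1}^D(q+1)^j<2(q+1)^D.$$

Let $\mathcal W$ be the set of words over $[K]$ in which each letter $i$ occurs at most $d_i$ times. Distinct states have distinct words in $\mathcal W$, so there are at most $|\mathcal W|-1$ mistakes. Counting words by their letter frequencies gives the bound in Theorem 5(iii). The formula for $K=2$ follows from
$$\sum_{i=0}^{a}\sum_{j=0}^{b}\binom{i+j}{i}=\binom{a+b+2}{a+1}-1.\qquad\blacksquare$$

### B.2 Lower Bounds

We construct an obstruction in the product of $\mathcal T_{d_1},\dots,\mathcal T_{d_K}$. Write $v\preceq w$ if $v$ is a prefix of $w$.

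**The labels.** Let $Y_i$ consist of the empty word and the words in $\mathcal W$ that end in $i$. Under $\preceq$, this is a finite rooted tree of depth $d_i$. Identify it with an ancestor-closed set of labels of $\mathcal T_{d_i}$.

For $v\in Y_i$, let $C_i(v)=\{u\in Y_i:v\preceq u\}$. Put $C_i(v)=\emptyset$ for $v\notin\mathcal W$. Singletons, $Y_i$, and the nonempty sets $C_i(v)$ are feedback sets. For a nonempty word $v\in Y_i$, so are
$$Y_i\setminus C_i(v)\qquad\text{and}\qquad\big(Y_i\setminus C_i(v)\big)\cup C_i(vi).$$
Indeed, $Y_i\setminus C_i(v)$ is nonempty and ancestor-closed, and $C_i(vi)$ is closed under lowest common ancestors.

**The witnesses.** Call a letter $i$ *available* at $w$ if $wi\in\mathcal W$. For each $w\in\mathcal W$, choose a set $I(w)$ of $q+1$ letters. It must contain the last letter of $w$, if there is one, and otherwise as many available letters as possible. Let $\mathcal W'$ be the set of words reachable from the empty word by steps $w\mapsto wi$ with $i\in I(w)$ available.

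Let $\pi_i(w)$ be the longest prefix of $w$ in $Y_i$. The witnesses are the vectors $\pi(w)=(\pi_1(w),\dots,\pi_K(w))$ for $w\in\mathcal W'$. They are distinct because $w$ is the longest entry of $\pi(w)$. For $v\in Y_i$,
$$\pi_i(w)\in C_i(v)\iff v\preceq w.\tag{1}$$

**The sets.** For each prediction $u$, we find a feedback set that misses $u$ and at most one witness. We will always have $S_i\subseteq Y_i$, so a coordinate of $u$ outside $Y_i$ is automatically wrong. We may therefore replace such coordinates arbitrarily and assume that $u\in\prod_iY_i$.

We select $q+1$ coordinates, give them sets that miss the corresponding entries of $u$, and take $S_l=Y_l$ elsewhere. The resulting feedback set misses $u$. It contains every witness that is correct on at least one selected coordinate.

*Case I: two entries $u_i,u_j$ are incomparable under $\preceq$.* Select $i$, $j$, and any $q-1$ other coordinates. Take $S_i=Y_i\setminus C_i(u_i)$ and $S_j=Y_j\setminus C_j(u_j)$. On each other selected coordinate $l$, take a singleton other than $\{u_l\}$. No word extends both $u_i$ and $u_j$. By (1), no witness is missed.

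*Case II: all entries are prefixes of the longest entry $v$.* Select $I(v)$. If $v$ is nonempty and ends in $j$, then $u_j=v$, and we take
$$S_j=\big(Y_j\setminus C_j(v)\big)\cup C_j(vj).$$
For every other $i\in I(v)$, take $S_i=C_i(vi)$ if $i$ is available at $v$. Otherwise, take a singleton other than $\{u_i\}$. Each of these sets misses the corresponding entry of $u$.

Let $w\in\mathcal W'$ with $w\ne v$. If $v\not\preceq w$, then $v$ is nonempty and $\pi_j(w)\in S_j$ by (1). Otherwise, $vi\preceq w$ for some available $i\in I(v)$, and $\pi_i(w)\in S_i$. Thus no witness other than $\pi(v)$ is missed.

We have found an obstruction of size $|\mathcal W'|$, so $\mathtt{SL}(\mathbf H;q)\ge|\mathcal W'|-1$ by Lemma 3(iii). If $q=K-1$, then $\mathcal W'=\mathcal W$, which proves equality in Theorem 5(iii).

**Counting.** Now let every $d_i$ equal $d$. A word of length less than $(K-q)d$ has at least $q+1$ available letters. If it lies in $\mathcal W'$, it therefore has $q+1$ children there, unless its last letter has just occurred for the $d$-th time. In that case it has $q$ children.

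Along a branch of length $(K-q)d$, the exception occurs at most $K-q$ times. A walk that moves to a uniformly random child thus reaches any given word of that length with probability at most $\big(q(q+1)^{d-1}\big)^{-(K-q)}$. So $\mathcal W'$ contains at least $\big(q(q+1)^{d-1}\big)^{K-q}$ nonempty words, which proves Theorem 5(ii). ∎

## C Randomized Learnability

### C.1 Upper Bounds

*Proof of (i) in Theorem 6.* Give a state with word $w$ the weight $(2q+2)^{-|w|}$. The children of a removed state have at most half its weight in total. If the mistake probability in round $t$ is $\ell_t$, the total weight is therefore multiplied by at most $1-\ell_t/2$.

The initial weight is $1$. By Appendix B.1, the pool always contains a state, and that state has weight at least $(2q+2)^{-D}$. Hence $\sum_t\ell_t\le2D\ln(2q+2)$. ∎

*Proof of (iii) in Theorem 6.* We apply the expert construction of Hanneke et al. (2023) and Raman, Subedi, and Tewari (2024) to each coordinate. Fix $\gamma$ with $D_\gamma<\infty$, and let $\mathcal A_i$ be the learner from Theorem 1(c).

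An expert is a tuple of sets $L_i\subseteq[T]$ with $|L_i|\le\mathtt{MS}_\gamma(\mathcal H_i)$. In round $t$, it draws coordinate $i$ from $\mathcal A_i$ run on the rounds in $L_i\cap[t-1]$. There are at most $(T+1)^{D_\gamma}$ experts. Exponential weights on their expected losses has regret at most $\sqrt{2D_\gamma T\ln(T+1)}$ to each of them (Cesa-Bianchi and Lugosi, 2006, Chapter 2).

Fix $h\in\mathbf H$. Build $L_i$ by scanning the rounds in order. Insert a round if $h_i$ is correct and $\mathcal A_i$, run on the rounds inserted so far, errs with probability at least $\gamma$. By Theorem 1(c), $|L_i|\le\mathtt{MS}_\gamma(\mathcal H_i)$.

In a round outside $\bigcup_iL_i$, with probability at least $1-K\gamma$ this expert is correct on every coordinate on which $h$ is correct. Its expected total loss therefore exceeds that of $h$ by at most $D_\gamma+K\gamma T$. ∎

### C.2 Lower Bounds

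*Proof of (ii) in Theorem 6.* Let $n=2^k$ be the largest power of two with $n\le q+1$, so that $k\ge1$. Each task has instance space $[d]$ and label space $[n]\sqcup J$, where $|J|=6(q+1)$. Its feedback sets are the singletons and the whole label space. Its class consists of all functions. A learner that memorizes makes at most $d$ mistakes on this task.

Form $\lfloor K/(q+1)\rfloor$ disjoint groups of $q+1$ tasks. For each group and each instance in $[d]$, we play the following random stream. Tasks outside the group receive the whole label space as feedback.

Name $n$ tasks of the group by the strings in $\{0,1\}^k$. We assign these names to the labels in $[n]$, one bit per stage. At the start of stage $s\in[k]$, each string of length $s-1$ is the current prefix of exactly $n/2^{s-1}$ labels. Pair up labels with equal prefixes, and repeat the following $\lceil n/8\rceil$ times.

1. Draw $z$ uniformly from the labels in untreated pairs. Extend its prefix by a uniform bit and its partner's prefix by the opposite bit. The pair is now treated.
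2. Draw $j$ uniformly from $J$. Play a round in which the tasks whose names extend the prefix of $z$ receive $\{z\}$, and the other tasks of the group receive $\{j\}$.

At the end of the stage, give opposite bits to the two labels in each untreated pair. After $k$ stages, we have a bijection between labels and names. Giving each named task its label makes some coordinate of the group correct in every round, so the stream is realizable.

Before each round, at least $3n/4$ labels lie in untreated pairs. Whatever the learner predicts, it is correct on some coordinate of the group with probability at most
$$n\cdot\frac{4}{3n}\cdot\frac12+\frac{q+1}{|J|}=\frac56.$$
Its expected number of mistakes is therefore at least
$$\frac16\cdot\frac{nk}{8}\cdot d\left\lfloor\frac K{q+1}\right\rfloor.$$
The claim follows because $n>(q+1)/2$ and $k\ge\frac12\log_2(q+1)$. ∎

## D The Trichotomy

Throughout, $\mathcal S$ is a nontrivial Helly space and $p=\mathtt H(\mathcal S)$. By Lemma 3(i), $|\mathcal Y^\star|\ge2$.

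For $a\in\mathcal Y^\star$, let $\langle a\rangle$ be the intersection of all sets containing $a$. By maximality, every label in $\langle a\rangle$ lies in exactly the same sets as $a$. In particular, $\langle a\rangle\cap\langle b\rangle=\emptyset$ for distinct $a,b\in\mathcal Y^\star$.

### D.1 Upper Bounds

This subsection applies to every $q\ge1$.

**Finite height.** Let $\mathtt{ht}(\mathcal S)=m<\infty$. By Ramsey's theorem, there is $R$ such that every coloring of the pairs of an $R$-element set with $q+1$ colors has a monochromatic subset of size $m+2$. We show that
$$\mathtt H(\mathcal S^{K,q})\le R\binom K{q+1}.\tag{2}$$

Let $\mathcal F\subseteq\mathcal S^{K,q}$ have empty intersection. For $t=1,2,\dots$, choose a vector $y^t\in B^1\cap\dots\cap B^{t-1}$ and a set $B^t=B_q(S^t_1,\dots,S^t_K)\in\mathcal F$ that misses it. Continue for as long as the intersection is nonempty. Replacing a coordinate by a dominating label preserves membership, so we can always choose $y^t\in(\mathcal Y^\star)^K$. Let $I_t$ be a set of $q+1$ coordinates with $y^t_i\notin S^t_i$.

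Suppose that $R$ steps have the same set $I$. For two such steps $s<t$ we have $y^t\in B^s$, so $y^t_i\in S^s_i$ for some $i\in I$. Color the pair by this $i$. We obtain steps $t_1<\dots<t_{m+2}$ whose pairs all have one color $i$. Define
$$C_j=\mathcal Y^\star\cap S_i^{t_1}\cap\dots\cap S_i^{t_j}.$$
For $j\le m+1$, the label $y_i^{t_{j+1}}$ lies in $C_j\setminus C_{j+1}$. Thus $C_1\supsetneq\dots\supsetneq C_{m+1}\ne\emptyset$, contradicting the height. Each $I$ therefore occurs fewer than $R$ times. The process stops within $R\binom K{q+1}$ steps, which proves (2).

**Height one.** By Lemma 3(i), the traces of the sets of $\mathcal S^{K,q}$ on $(\mathcal Y^\star)^K$ are exactly the Hamming balls of radius $q$. A family has a common point if and only if its traces do. Inequality (2) reduces the question to finite families, so Theorem 2 gives $\mathtt H(\mathcal S^{K,q})=2^{q+1}$.

**Mistake bounds.** Theorem 6(i) gives $\mathtt W_{\rm rand}(K,d)\le2Kd\ln(2q+2)$. Theorem 1(b) gives $\mathtt W_{\rm det}\le\mathtt H(\mathcal S^{K,q})\,\mathtt W_{\rm rand}$. This proves all upper bounds in Theorem 7. ∎

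### D.2 A Linear Lower Bound

Fix distinct $a,b\in\mathcal Y^\star$. Let $\mathcal G_d$ be the class of functions $\mathbb N\to\{a,b\}$ that take the value $b$ at most $d$ times. Consider the learner that predicts $a$, unless $a$ has already been rejected at the current instance, in which case it predicts $b$. Each mistake locates a new value $b$, so $\mathtt{SL}(\mathcal G_d)\le d$.

The sets containing $a$ or $b$ have empty intersection, so some subfamily $\mathcal C$ of at most $p$ of them does too. Form $\lfloor K/(q+1)\rfloor$ disjoint groups of $q+1$ tasks, and play $d$ rounds for each group, always at a fresh instance. Tasks in the group receive independent uniform members of $\mathcal C$. The other tasks receive a set containing $a$.

This stream is realizable by $K$ copies of $\mathcal G_d$. In each round, any learner is wrong on the whole group with probability at least $p^{-(q+1)}$. Hence $\mathtt W_{\rm det}\ge\mathtt W_{\rm rand}=\Omega(Kd)$. This completes the proof of Theorem 7(i) and of the claim about $\mathtt W_{\rm rand}$. ∎

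### D.3 Expressing Clauses

A *literal* is a condition $y_i\in P$, where $P$ is the intersection of a nonempty subfamily of $\mathcal S$. For $a\in\mathcal Y^\star$, we write the literal $y_i\in\langle a\rangle$ as $y_i=a$. A *clause* is a disjunction of at most $q+1$ literals on distinct coordinates.

**Lemma 11 (Clauses).** *Let $A\subseteq\mathcal Y^\star$ have at least two elements and be contained in some $U\in\mathcal S$. Suppose that a collection of clauses has no solution in $\mathcal Y^K$. Suppose also that there are $N\ge2$ distinct vectors in $A^K$ such that each clause is violated by at most one of them. Then $\mathcal S^{K,q}$ has an obstruction with these vectors as witnesses.*

*Proof.* Fix distinct $a,b\in A$. If a clause has fewer than $q+1$ literals, choose further coordinates to bring the total to $q+1$. Add on each of them the literal $y_i=a$ or $y_i=b$, in all possible ways. Every vector falsifies all the added literals in at least one of these ways. The conjunction of the padded clauses is thus equivalent to the original clause, and we may assume that every clause has exactly $q+1$ literals.

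For each clause, take all sets $B_q(S_1,\dots,S_K)$ of the following form. On a coordinate of the clause, $S_i$ ranges over the subfamily that defines the literal. On the other coordinates, $S_i=U$.

A vector that violates the clause is missed by one of these sets, so the whole family has empty intersection. A vector in $A^K$ that satisfies the clause lies in all of them. Hence each set misses at most one witness. ∎

### D.4 Lower Bounds for Height at Least Two

Suppose that $\mathtt{ht}(\mathcal S)\ge2$. Some set contains distinct $a,b\in\mathcal Y^\star$, so Lemma 11 applies with $A=\{a,b\}$.

*Proof of the lower bounds in Theorem 7(ii).* Let $n=2^k$ be the largest power of two with $4(q+1)n\le K$. Take $q+1$ complete binary trees with $n$ leaves each, and assign a distinct coordinate to every node. This uses at most $K/2$ coordinates. Impose the following clauses:

- $y_r=b$, for each root $r$;
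- $y_v=a\ \vee\ y_{v'}=b\ \vee\ y_{v''}=b$, for each internal node $v$ with children $v',v''$;
- $y_{\ell_1}=a\ \vee\dots\vee\ y_{\ell_{q+1}}=a$, for each choice of one leaf from every tree.

The clauses of the second kind are allowed because $q\ge2$. The first two kinds force a leaf with value $b$ in every tree, so there is no solution.

For each choice of leaves, define a witness that equals $b$ on the corresponding root-to-leaf paths and $a$ elsewhere. It violates only the clause for those leaves. By Lemmas 11 and 3(iii),
$$\mathtt H(\mathcal S^{K,q})\ge n^{q+1}=\Omega(K^{q+1}).$$

Each witness has only $(q+1)(k+1)$ coordinates equal to $b$. We use this to play many phases against $K$ copies of $\mathcal G_d$. In each phase, the adversary takes a fresh instance and places the trees on tasks that have so far been assigned the value $b$ fewer than $d$ times. It forces $n^{q+1}-1$ mistakes with the obstruction. It then fixes a surviving witness as the target's value at that instance.

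As long as fewer than $Kd/2$ values $b$ have been assigned, more than $K/2$ tasks remain usable. The adversary therefore completes at least $Kd/(2(q+1)(k+1))$ phases, and the stream is realizable. This gives $\mathtt W_{\rm det}(K,d)=\Omega(K^{q+2}d/\log K)$. ∎

*Proof of Corollary 8.* Appendix D.1 shows that (a) implies (b), and Theorem 1(b) shows that (b) implies (c). If (c) holds, then $\mathtt{SL}\le Cp\,\mathtt M$ for every class, with $p$ and $C$ as in (c). The classes constructed in Appendix A.2 then show that every obstruction has size at most $Cp+1$.

Suppose that (a) fails. The clauses
$$y_1=b,\qquad y_i=a\ \vee\ y_{i+1}=b\quad(i<K),\qquad y_K=a$$
have no solution. Each is violated by exactly one of the vectors $b^ja^{K-j}$, $0\le j\le K$. Lemma 11 gives an obstruction of size $K+1$ for every $K>q$, so (c) fails. ∎

### D.5 Lower Bounds for Infinite Height

Suppose that $\mathtt{ht}(\mathcal S)=\infty$. Fix $m\ge1$ and let $N=2^m$. Take a chain of length $N+1$ as in Definition 3. Choose one label from each successive difference and one from the last set of the chain.

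This gives $a_0,\dots,a_N\in\mathcal Y^\star$, all lying in one set of $\mathcal S$, and sets $P_0,\dots,P_{N-1}\in\mathcal S$ with
$$a_j\notin P_j,\qquad a_l\in P_j\quad\text{for }l>j.$$
We write $j$ for $a_j$, and write the literal $y\in P_j$ as $y>j$. This literal is false when $y=j$ and true on all larger labels. We never use its value on smaller labels.

For $0\le v<N$, let $\bar v=N-1-v$. A pair of coordinates $(y,z)$ *holds* $v$ if $y=v$ and $z=\bar v$. If the pair holds $u$, then
$$y>v\ \vee\ z>\bar v\quad\text{is true if and only if}\quad u\ne v.\tag{3}$$
For bits $b_1,\dots,b_m$, put $v_0=0$ and $v_k=2v_{k-1}+b_k$. The $2^m$ bit strings give distinct values of $v_m$.

**Case I: $q\ge3$.** Use coordinates $y_k,z_k$ for $0\le k\le m$ and $c_k$ for $k\in[m]$, which is $3m+2$ in total. Require by two unit clauses that $(y_0,z_0)$ holds $0$. For $k\in[m]$, $0\le v<2^{k-1}$, and $b\in\{0,1\}$, impose
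$$y_{k-1}>v\ \vee\ z_{k-1}>\bar v\ \vee\ c_k=1-b\ \vee\ y_k=2v+b,$$
$$y_{k-1}>v\ \vee\ z_{k-1}>\bar v\ \vee\ c_k=1-b\ \vee\ z_k=\overline{2v+b}.$$
For each $0\le v<N$, impose the *final clause* $y_m>v\ \vee\ z_m>\bar v$.

Suppose that a solution exists. For each $k$, choose a bit $b_k$ for which the literal $c_k=1-b_k$ is false. By (3) and induction, $(y_k,z_k)$ holds $v_k$ for every $k$. This violates the final clause for $v_m$, so there is no solution.

For each bit string, define a witness by setting $c_k=b_k$ and letting $(y_k,z_k)$ hold $v_k$. By (3), it violates only the final clause for $v_m$.

**Case II: $q=2$.** With only three literals, we store each bit in the choice of a track. The *tracks* are a symbol $*$ and the pairs $(r,b)\in[m]\times\{0,1\}$. Use coordinates $y_{k,s},z_{k,s}$ for each level $0\le k\le m$ and each track $s$, which is $2(m+1)(2m+1)$ in total.

Require that track $*$ holds $0$ at level $0$. For each $r$, require that at least one of the tracks $(r,0)$ and $(r,1)$ holds $0$ at level $0$. By distributivity, this is a conjunction of four clauses with two literals each. For $k\in[m]$, every track $s$, $0\le v<2^{k-1}$, and $b\in\{0,1\}$, impose
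$$y_{k-1,s}>v\ \vee\ z_{k-1,(k,b)}>\bar v\ \vee\ y_{k,s}=2v+b,$$
$$y_{k-1,s}>v\ \vee\ z_{k-1,(k,b)}>\bar v\ \vee\ z_{k,s}=\overline{2v+b}.$$
The final clauses are $y_{m,*}>v\ \vee\ z_{m,*}>\bar v$ for $0\le v<N$.

Suppose that a solution exists. For each $r$, choose $b_r$ such that track $(r,b_r)$ holds $0$ at level $0$. Call these tracks and $*$ *active*. If all active tracks hold $v_{k-1}$ at level $k-1$, the clauses with $v=v_{k-1}$ and $b=b_k$ force them all to hold $v_k$ at level $k$. The final clause for $v_m$ is then violated, so there is no solution.

For each bit string, define a witness in which the tracks $*$ and $(r,b_r)$ are active and hold $v_k$ at every level $k$. Give the label $N$ to all coordinates of the other tracks. A displayed clause is satisfied if $s$ or $(k,b)$ is inactive, because the label $N$ satisfies every inequality literal. If both tracks are active, then $b=b_k$. The clause is then satisfied by (3) when $v\ne v_{k-1}$, and by its last literal when $v=v_{k-1}$. So the witness violates only the final clause for $v_m$.

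**Conclusion.** In both cases, give unused coordinates the label $0$. Lemma 11 yields an obstruction of size $2^m$ whenever $K\ge3m+2$ in Case I, or $K\ge2(m+1)(2m+1)$ in Case II. By Lemma 3(iii), this proves the bounds on the Helly number in Theorem 7(iii).

Finally, let each task consist of the constant functions at $a_0,\dots,a_N$. By Theorem 1(b) and Lemma 3(ii), its Set Littlestone dimension is at most $p\ln(N+1)\le p(m+1)$. The product class contains the constant function at every witness. Therefore $\mathtt W_{\rm det}(K,d)\ge2^m-1$ whenever, in addition, $d\ge p(m+1)$. Taking the largest admissible $m$ completes the proof of Theorem 7. ∎
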